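# The Reflexivity Slowdown: A Square-Root Law for Multi-Agent Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When deployed models shape one another's training data, retraining converges if the reflexivity matrix $\Gamma$ has spectral radius below one. Near this threshold it is slow: at gap $\varepsilon=1-\rho(\Gamma)$, the guarantee of Mahrous and Di Pietro (2026) needs order $1/\varepsilon$ deployments to halve the error. We determine how far this can be improved for $k$ agents with scalar actions. For symmetric $\Gamma$ with row sums $1-\varepsilon$, the optimal number of deployments is $\Theta(\min\{1/\varepsilon,\sqrt{\log k/\varepsilon}\})$, once $k$ exceeds a fixed power of $1/\varepsilon$. The lower bound covers every randomized centralized learner. The upper bound is attained without communication, by momentum with a speed limit on each agent. It allows nonlinear best responses with nonsymmetric Jacobians and no potential. Methods that only combine past profiles linearly need $\Omega(\varepsilon^{-2/3})$ deployments, even on affine systems in this class. On directed networks, no learner improves on $1/\varepsilon$ in the worst case.

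## 1 Introduction

A lender that revises its approval threshold changes the applicants its competitors see. The competitors then retrain, which changes the first lender's data again. Each round of this process requires a new deployment, so the number of rounds needed to settle is an important cost.

Mahrous and Di Pietro (2026) describe such feedback by a nonnegative *reflexivity matrix* $\Gamma$, where $\Gamma_{ij}$ bounds the effect of agent $j$'s action on agent $i$'s best response. They prove that retraining converges geometrically when $\rho(\Gamma)<1$. At $\rho(\Gamma)=1-\varepsilon$, their bound is $O(\varepsilon^{-1}\log(1/\delta))$ rounds for relative accuracy $\delta$, and their simulations display this slowdown.

We ask how much of the slowdown is unavoidable. For general contractions in high dimension, the rate cannot be improved. A reflexivity matrix, however, carries more information than a contraction factor, because it bounds each pairwise influence separately.

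The answer depends on *reciprocity*: whether the bound on $j$'s influence over $i$ equals the bound on $i$'s influence over $j$, up to a weight for each agent. The actual influences may differ in size, have opposite signs, and vary with the deployed profile. Our main result is that reciprocity of the bounds alone permits a square-root speedup for scalar agents, and that this speedup is optimal. For a fixed small accuracy, row sums $1-\varepsilon$, and $\mathrm{poly}(1/\varepsilon)\le k\le e^{1/\varepsilon}$, the worst-case costs are as follows.

| Reflexivity matrix | Learners | Deployments |
|---|---|---|
| General | All | $\Theta(1/\varepsilon)$ |
| Symmetric | Span methods | $\Omega(\varepsilon^{-2/3})$ |
| Symmetric | All, or decentralized only | $\Theta(\sqrt{\log k/\varepsilon})$ |

**Contributions.** First, we show that a speed limit reduces nonlinear momentum dynamics to a linear inequality for a nondecreasing sequence (Theorem 3). Second, we deduce accelerated convergence on every subcritical reciprocal network of scalar agents, with the same error floor under inexact responses as ordinary retraining (Theorem 5). Third, we prove a matching lower bound, including the factor $\sqrt{\log k}$, and show that directed networks can prevent acceleration (Theorem 7). Fourth, we show that no span method attains the optimal rate (Theorem 9).

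## 2 Related Work

Our results connect the deployment cost of performative prediction, the complexity of fixed points, and acceleration outside convex optimization.

**Performative prediction.** Perdomo et al. (2020) introduced performative stability, and Narang et al. (2023) studied its multiplayer form. We use the model of Mahrous and Di Pietro (2026). Their lower bound concerns noisy observations above the threshold, while ours concern exact observations below it. For one agent, Khorsandi et al. (2024) analyze retraining on historical data, and Anagnostides et al. (2026) prove hardness just above the threshold. Farina and Perdomo (2026) remove the dependence on the gap by cutting planes, using a number of deployments nearly linear in the dimension. Our method is decentralized and targets large populations.

**Fixed-point complexity.** The rate $\varepsilon^{-1}\log(1/\delta)$ is optimal for high-dimensional Euclidean contractions (see Park and Ryu, 2022). For sup-norm contractions, Chen et al. (2025) give a query bound linear in the dimension and logarithmic in the accuracy. Diakonikolas et al. (2026) nearly match it and review the high-dimensional lower bounds. Those lower bounds do not settle our question, since a contraction need not have a subcritical reflexivity matrix.

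**Acceleration without symmetry.** The closest work concerns affine maps. Goyal and Grand-Clément (2023) accelerate policy evaluation for reversible Markov chains. Akian et al. (2022) characterize the complex spectra on which Nesterov-type iterations accelerate, and note the lack of a nonlinear counterpart for Markov decision processes. Azizian et al. (2020) use related spectral regions for games. We impose reversibility only on an entrywise upper bound and obtain a global nonlinear guarantee. By Theorem 9, our class includes affine maps on which those iterations cannot match our rate.

**Techniques.** Our update adds clipping to the extrapolation of Nesterov (1983). Lemma 4 adapts the usual energy argument for projected inertial methods (cf. Beck and Teboulle, 2009). Bounded velocities have been used to stabilize gradient methods (França et al., 2020). The lower bound follows the hidden-chain method of Woodworth and Srebro (2016) and Carmon et al. (2020). Its length scale is that of the random-walk estimates of Carne (1985) and Varopoulos (1985). Theorem 9 uses the conformal-mapping approach to matrix iterations (Driscoll et al., 1998).

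## 3 Model

There are $k$ agents with actions $w_i\in\mathbb R$. A deployed profile $w$ induces a distribution $D(w)$, under which agent $i$ has risk $F_i(u;w)$ for action $u$. The risk is continuously differentiable and $\mu_i$-strongly convex in $u$, and
$$|\partial_uF_i(u;w)-\partial_uF_i(u;w')|\le\sum_j a_{ij}|w_j-w_j'|.$$
Write $B_i(w)=\arg\min_uF_i(u;w)$ and $\Gamma_{ij}=a_{ij}/\mu_i$. Inequalities and scalar operations on vectors are entrywise. Mahrous and Di Pietro (2026) prove
$$|B(w)-B(w')|\le\Gamma|w-w'|.\tag{1}$$
Conversely, every map satisfying (1) occurs in the model: take the losses $\frac12(u-z_i)^2$ and let $D(w)$ be the point mass at $B(w)$.

Fix a positive vector $q$ with $\Gamma q\le\alpha q$, where $\alpha=1-\varepsilon$ and $0<\varepsilon\le\frac12$. Then $B$ is an $\alpha$-contraction in $\|x\|_q=\max_i|x_i|/q_i$. Its unique fixed point $w^\star$ is the performatively stable equilibrium.

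**Learners.** A learner knows $\Gamma$, a starting profile $x_0$, and a bound $R\ge\|x_0-w^\star\|_q$. In round $t=0,1,\dots$ it deploys $w_t$ and observes $y_t=B(w_t)$. A *centralized* learner may use the whole history. In a *decentralized* learner, each agent sees only its own coordinates. Our upper bounds also allow inexact responses with $\|y_t-B(w_t)\|_q\le\eta$.

**Definition 1 (Reciprocity).** The matrix $\Gamma$ is *reciprocal* if there are $\omega_i>0$ with $\omega_i\Gamma_{ij}=\omega_j\Gamma_{ji}$ for all $i,j$. In that case, set
$$\pi_i=\frac{\omega_iq_i^2}{\sum_j\omega_jq_j^2},\qquad K=\frac1{\min_i\pi_i}.$$

Reciprocity holds whenever $a_{ij}=a_{ji}$, whatever the curvatures. It also holds for positive rank-one matrices and for trees with two-way links. A reciprocal matrix splits into irreducible blocks, so their Perron vectors give a positive $q$ with $\Gamma q\le\rho(\Gamma)q$. For symmetric $\Gamma$ with row sums $\alpha$, we take $q=\mathbf 1$ and $K=k$.

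We write $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|_\pi$, and $\operatorname{clip}_r$ for projection onto $[-r,r]$.

## 4 The Reduction: From Clipped Momentum to a Linear Inequality

Inequality (1) bounds the size of the errors but says nothing about their signs. Momentum subtracts one iterate from another, so it does not preserve such bounds. This section shows how a speed limit restores a usable comparison.

**Definition 2 (Speed-limited retraining).** Fix $L\ge8+\log(1/\varepsilon)$. A *phase of radius $R$* uses
$$c=\frac R{24}\sqrt{\frac\varepsilon L},\qquad n=\Big\lceil24\sqrt{L/\varepsilon}\,\Big\rceil.$$
It starts from $x_{-1}=x_0$. For $t=0,\dots,n-1$, agent $i$ deploys $w_{t,i}=2x_{t,i}-x_{t-1,i}$, observes $y_{t,i}$, and sets
$$x_{t+1,i}=x_{t,i}+\operatorname{clip}_{cq_i}\!\Big(\frac{w_{t,i}+y_{t,i}}2-x_{t,i}\Big).$$
The phase outputs $x_n$. The next phase starts there, with half the radius.

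This learner is deterministic and decentralized. The output of one phase is the first deployment of the next.

Assume that $\Gamma$ is reciprocal. Define $P_{ij}=\Gamma_{ij}q_j/(\alpha q_i)$ for $j\ne i$, and choose the diagonal so that each row sums to one. Then $P_{ii}\ge\Gamma_{ii}/\alpha$ and $\pi_iP_{ij}=\pi_jP_{ji}$. Thus $P$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle$. So is
$$Q=\frac{I+\alpha P}{1+\alpha},$$
which also satisfies $0\preceq Q\preceq I$.

Call a vector $h\ge0$ an *allowance* if $h\ge\alpha Ph+\eta\mathbf 1$. For example, $(\eta/\varepsilon)\mathbf 1$ is an allowance. Given an allowance $h$, define within a phase
$$e_t=\frac{x_t-w^\star}q,\qquad \lambda=\frac{6L}R,\qquad \kappa=\lambda c=\frac{\sqrt{\varepsilon L}}4,$$
$$u_t=\exp\big(\lambda(|e_t|-h)\big),\qquad s_t=e^{\kappa t}u_t.$$

**Theorem 3 (Exponential comparison).** We have $0\le s_{-1}\le s_0\le\dots\le s_n$. Moreover, for $0\le t<n$,
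$$s_{t+1}\le\max\big\{s_t,\ \beta Q(2s_t-s_{t-1})+b\mathbf 1\big\},\tag{2}$$
where $\beta=e^{-\varepsilon L/4}$ and $b=2e^{L+\kappa n}$.

*Proof.* The speed limit gives $|e_t-e_{t-1}|\le c\mathbf 1$, and hence
$$e^{-\kappa}u_{t-1}\le u_t\le e^\kappa u_{t-1}.\tag{3}$$
This proves monotonicity. Let $z_t=2e_t-e_{t-1}$ be the normalized error of $w_t$, and let $g_t$ be that of $(w_t+y_t)/2$.

*Step 1: Clipping.* The number $e_{t+1,i}$ is the projection of $g_{t,i}$ onto $[e_{t,i}-c,\,e_{t,i}+c]$. If it is positive, it is either at most $g_{t,i}$ or equal to the lower endpoint. The negative case is symmetric. Therefore
$$|e_{t+1}|\le\max\{|e_t|-c\mathbf 1,\ |g_t|\}.\tag{4}$$

*Step 2: Feedback.* Apply (1) with $w'=w^\star$ to get $|g_t|\le(1-\frac\varepsilon2)Q|z_t|+\frac\eta2\mathbf 1$. The allowance satisfies $h\ge(1-\frac\varepsilon2)Qh+\frac\eta2\mathbf 1$. Subtracting gives
$$|g_t|-h\le(1-\tfrac\varepsilon2)\,Q(|z_t|-h).$$
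Put $\tilde u_t=\exp(\lambda(|z_t|-h))$. Then
$$\exp\big(\lambda(|g_t|-h)\big)\le(Q\tilde u_t)^{1-\varepsilon/2}\le e^{-\varepsilon L/2}Q\tilde u_t+e^L\mathbf 1.\tag{5}$$
The first inequality is Jensen's. For the second, treat separately the entries of $Q\tilde u_t$ above and below $e^L$.

*Step 3: Extrapolation.* We claim that
$$\tilde u_t\le2\cosh(\kappa)\,u_t-u_{t-1}+e^L\mathbf 1.\tag{6}$$
By (3), $u_t/u_{t-1}+u_{t-1}/u_t\le2\cosh\kappa$, so $2\cosh(\kappa)u_t-u_{t-1}\ge u_t^2/u_{t-1}>0$.

If $|e_{t,i}|\ge c$, then $e_{t-1,i}$, $e_{t,i}$ and $z_{t,i}$ lie on the same closed side of zero. Hence $|z_{t,i}|=2|e_{t,i}|-|e_{t-1,i}|$ and $\tilde u_{t,i}=u_{t,i}^2/u_{t-1,i}$. Otherwise $|z_{t,i}|\le2c$, so $\tilde u_{t,i}\le e^{2\kappa}\le e^L$. Both cases give (6).

*Step 4: Rescaling.* Since $Q$ is stochastic, (4)–(6) imply
$$u_{t+1}\le\max\big\{e^{-\kappa}u_t,\ e^{-\varepsilon L/2}Q\big(2\cosh(\kappa)u_t-u_{t-1}\big)+2e^L\mathbf 1\big\}.\tag{7}$$
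Let $d_t=s_t-s_{t-1}$. By (3), $0\le d_t\le(1-e^{-2\kappa})s_t$. Thus
$$e^{\kappa(t+1)}\big(2\cosh(\kappa)u_t-u_{t-1}\big)=s_t+e^{2\kappa}d_t\le(1+4\sinh^2\kappa)(s_t+d_t).$$
Finally, $1+4\sinh^2\kappa\le\cosh^2(2\kappa)\le e^{4\kappa^2}=e^{\varepsilon L/4}$. Multiplying (7) by $e^{\kappa(t+1)}$ gives (2). ∎

## 5 Reciprocal Networks: Accelerated Convergence

The map $B$ no longer appears in (2). The increments of $s_t$ are nonnegative, so we may multiply the inequality by them. This yields an energy estimate even when the original system has no potential.

**Lemma 4 (Energy bound).** Let $0\le\beta<1$ and $b\ge0$. Every nonnegative nondecreasing sequence satisfying (2) obeys
$$\|s_n\|_\pi\le\frac{2(\|s_0\|_\pi+b)}{1-\beta}.$$

*Proof.* Put $M=\beta Q$, $H=I-M$ and $d_t=s_t-s_{t-1}$. In every coordinate where $d_{t+1}>0$, inequality (2) gives $d_{t+1}+Hs_t\le Md_t+b\mathbf 1$. Taking the inner product with $d_{t+1}\ge0$,
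$$\|d_{t+1}\|_\pi^2+\langle Hs_t,d_{t+1}\rangle\le\langle Md_t,d_{t+1}\rangle+b\langle\mathbf 1,d_{t+1}\rangle.$$
Define $E_t=\langle s_t,Hs_t\rangle+\langle d_t,Md_t\rangle$. By self-adjointness,
$$\begin{aligned}E_{t+1}-E_t&=2\langle Hs_t,d_{t+1}\rangle+\|d_{t+1}\|_\pi^2-\langle d_t,Md_t\rangle\\&\le-\|d_{t+1}\|_\pi^2+2\langle Md_t,d_{t+1}\rangle-\langle d_t,Md_t\rangle+2b\langle\mathbf 1,d_{t+1}\rangle\\&\le2b\langle\mathbf 1,d_{t+1}\rangle.\end{aligned}$$
The last step uses $0\preceq M\preceq I$. Since $0\le d_0\le s_0$, we have $E_0\le2\|s_0\|_\pi^2$. Summing over $t$ gives
$$(1-\beta)\|s_n\|_\pi^2\le E_n\le2\|s_0\|_\pi^2+2b\|s_n\|_\pi.$$
The claim follows from $\|s_0\|_\pi\le\|s_n\|_\pi$. ∎

**Theorem 5 (Square-root convergence).** Let $\Gamma$ be reciprocal and $\|x_0-w^\star\|_q\le R$. Let $x$ be the output of $J$ phases of speed-limited retraining, which use $J\lceil24\sqrt{L/\varepsilon}\rceil$ deployments.

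1. If $L=8+\log(K/\varepsilon)$, then $\|x-w^\star\|_q\le2^{-J}R+\eta/\varepsilon$.
2. If $L=8+\log(1/(\varepsilon\delta))$ with $0<\delta<1$, then $\|(x-w^\star)/q\|_\pi\le(2^{-J}+\delta)R+\eta/\varepsilon$.

*Proof.* Consider a phase of radius $R$ that begins with $|e_0|\le h+R\mathbf 1$ for an allowance $h$. Then $\|u_0\|_\pi\le e^{6L}\le e^{\kappa n}$. Also $1-\beta\ge1-e^{-2\varepsilon}\ge\varepsilon$. Theorem 3 and Lemma 4 give
$$\|u_n\|_\pi\le\frac2\varepsilon(1+2e^L)\le e^{2L}.$$
Since $\lambda R/2=3L$, it follows that
$$\Big\|\exp\Big(\lambda\big(|e_n|-h-\tfrac R2\mathbf 1\big)\Big)\Big\|_\pi\le e^{-L}.\tag{8}$$

For part 1, take $h=(\eta/\varepsilon)\mathbf 1$. Every entry of the vector in (8) is at most $\sqrt Ke^{-L}\le1$. Hence $|e_n|\le h+\frac R2\mathbf 1$, and induction over phases proves the claim.

For part 2, start from the same allowance and enlarge it after each phase. Let $\xi=(|e_n|-h-\frac R2\mathbf 1)_+$. By (8) and the inequality $v_+\le e^v$, we have $\|\xi\|_\pi\le Re^{-L}/(6L)$. The vector
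$$h'=h+(I-\alpha P)^{-1}\xi$$
is an allowance with $h'\ge h+\xi$. Therefore $|e_n|\le h'+\frac R2\mathbf 1$ and $\|h'\|_\pi\le\|h\|_\pi+\|\xi\|_\pi/\varepsilon$. The radii sum to at most $2R$, so the total increase in $\|h\|_\pi$ is at most $Re^{-L}/(3L\varepsilon)\le\delta R$. ∎

Part 2 has no dependence on the number of agents. In both parts, the floor $\eta/\varepsilon$ equals the one proved by Mahrous and Di Pietro for ordinary retraining.

Their simulation of the slowdown rescales fixed directed networks. Such families can also be accelerated, with constants that depend on the network.

**Corollary 6 (Fixed directed networks).** Let $\Gamma=(1-\varepsilon)\Gamma_0$, where $\Gamma_0$ is a fixed primitive matrix of spectral radius one. As $\varepsilon\to0$, a decentralized learner with exact responses reaches relative accuracy $\delta\le\frac12$ in $O_{\Gamma_0}(\varepsilon^{-1/2}\log(1/\varepsilon)\log(1/\delta))$ deployments.

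*Proof.* Let $q,p$ be the right and left Perron vectors, with $p^\top q=1$. The powers of $\Gamma_0$ converge geometrically to $qp^\top$. Choose $m\ge2$ with $m=O(\log(1/\varepsilon))$ and $\Gamma_0^m\le(1+\varepsilon)qp^\top$. Then the iterate $B^m$ satisfies (1) with the reciprocal matrix $(1-\varepsilon)^{m-1}qp^\top$, whose gap is $\Theta(m\varepsilon)$. The agents evaluate $B^m$ by $m$ rounds of ordinary retraining. By Theorem 5, each halving costs $O(\sqrt{m\log(1/\varepsilon)/\varepsilon})$ deployments. ∎

## 6 Limits of Acceleration

We now show that the rate of Theorem 5 is optimal at fixed accuracy. In this section, responses are exact, $q=\mathbf 1$, $x_0=0$ and $R=1$.

**Hard family.** Arrange agents in layers $V_0,\dots,V_n$ of sizes $N_0,\dots,N_n$. Give each agent a hidden sign $\sigma_i$, and give layer $j$ the amplitude $m_j=e^{-\theta j}$. The *score* of layer $j$ is
$$S_j(w)=\Big(\frac1{N_j}\sum_{i\in V_j}\sigma_i\operatorname{clip}_{m_j}(w_i)-\varepsilon m_j\Big)_+,$$
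with the convention $S_{n+1}=S_n$. For weights $p_j,r_j\ge0$, define
$$B_i(w)=\begin{cases}\sigma_i,&i\in V_0,\\ \sigma_i\min\{m_j,\ p_jS_{j-1}(w)+r_jS_{j+1}(w)\},&i\in V_j,\ j\ge1.\end{cases}\tag{9}$$
Agents outside the layers have $B_i=0$.

**Theorem 7 (Lower bounds for all learners).** Let $0<\varepsilon\le\frac1{10}$, $0<\delta\le\frac12$, $\Lambda=\log(1/\delta)$ and $k\ge((1+\Lambda)/\varepsilon)^8$. For each case below, there is a nonnegative $k\times k$ matrix $\Gamma$ with all row and column sums equal to $1-\varepsilon$, for which the following holds. For every randomized centralized learner, there is a system satisfying (1) and $\|w^\star\|_\infty\le1$ on which
$$\Pr\big[\|w_t-w^\star\|_\infty>\delta\text{ for all }t\le T\big]\ge\tfrac9{10}.$$

1. The matrix $\Gamma$ is symmetric, and $\displaystyle T=\frac1{16}\min\Big\{\frac\Lambda\varepsilon,\ \sqrt{\frac{\Lambda(\Lambda+\log k)}\varepsilon}\Big\}$.
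2. The matrix $\Gamma$ need not be symmetric, and $T=\Lambda/(6\varepsilon)$.

*Proof sketch; full proof in Appendix A.* A score is zero until the deployed profile correlates with that layer's signs. The learner therefore uncovers at most one layer per round. With equal layers and symmetric weights, the equilibrium amplitude can decay as slowly as $\theta\asymp\sqrt\varepsilon$.

If the layers shrink by a factor of about $1+2\tau$ at each step, every agent has more neighbors behind it than ahead of it. This permits $\theta\asymp\varepsilon/\tau$ while keeping $\Gamma$ symmetric. A population of size $k$ supports about $(\log k)/\tau$ such layers, and optimizing $\tau$ gives part 1. A directed chain permits $\theta\asymp\varepsilon$ with equal layers. ∎

**Corollary 8 (Optimal deployment complexity).** Fix $\delta\le\frac12$, and let $\varepsilon,k$ be as in Theorem 7. Over symmetric $\Gamma$ with row sums $1-\varepsilon$, the worst-case number of deployments needed to reach error $\delta$ with probability $\frac12$ is
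$$\Theta_\delta\Big(\min\Big\{\frac1\varepsilon,\ \sqrt{\frac{\log k}\varepsilon}\Big\}\Big).$$
This holds for randomized centralized learners and for deterministic decentralized learners.

*Proof.* Theorem 7 gives the lower bound. For the upper bound, use the better of ordinary retraining and Theorem 5(1), where $K=k$ and $L=O(\log k)$. ∎

The coordinatewise clipping in Definition 2 cannot be replaced by a better choice of momentum coefficients. A *span method* starts at $w_0=0$ and satisfies
$$w_t\in\operatorname{span}\{B(w_s)-w_s:s<t\}.$$
Its coefficients may depend arbitrarily on the system and the history. This class includes damping, heavy-ball and Nesterov momentum, Halpern iteration, Anderson acceleration and GMRES.

**Theorem 9 (Lower bound for span methods).** Let $0<\varepsilon\le\frac1{10}$ and $n\ge1$. There is an affine system with $16n^2$ agents, symmetric $\Gamma$ with row sums $1-\varepsilon$, and $\|w^\star\|_\infty=1$, on which every span method satisfies
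$$\|w_t-w^\star\|_\infty\ge\tfrac13\exp(-2\varepsilon^{2/3}t)\qquad(0\le t\le n).$$

The proof is in Appendix B. For $n=\lceil\varepsilon^{-2/3}\rceil$, every span method still has error above $1/40$ after $n$ rounds. On the same system, speed-limited retraining reaches error $1/64$ in $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ rounds.

## 7 Discussion

**The spectral radius does not determine the cost.** The two families in Theorem 7 have the same spectral radius, Perron weights and population size. Their optimal deployment costs nevertheless differ almost quadratically when $k$ is polynomial in $1/\varepsilon$. In the symmetric class, coordination and randomization save only a constant factor in the worst case at fixed accuracy.

**Changing environments.** Theorem 3 uses (1) only to compare a deployment with $w^\star$. Theorem 5 therefore remains valid when an adversary changes the best-response map in every round, provided all the maps share the equilibrium and the bound $\Gamma$.

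**Limitations and extensions.** Our bounds for symmetric networks match at every fixed accuracy. As $\delta\to0$, they can differ by a factor $O(\sqrt{\min\{\log(1/\delta),\log k\}})$. They concern distance to equilibrium rather than cumulative excess loss. The algorithm needs an initial radius, and its constants are not optimized: the stated guarantee beats ordinary retraining when $\varepsilon L$ is below roughly $10^{-3}$.

Scalar actions are used in Steps 1 and 3 of Theorem 3. Vector actions are covered when a subcritical reciprocal bound holds coordinate by coordinate. Some restriction is necessary, because a single high-dimensional agent has a trivially reciprocal $\Gamma$ and can realize any Euclidean contraction. Whether acceleration extends to Euclidean actions of bounded dimension remains open.

## Appendix A: Full Proof of Theorem 7

Steps 1–4 treat the symmetric case, and Step 5 treats the directed case.

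*Step 1: Parameters.* Of the following two choices, use the one with smaller $\theta$:
$$\tau=0,\ \ \theta=3\sqrt\varepsilon;\qquad\text{or}\qquad\tau=\min\Big\{\frac12,\sqrt{\frac{\varepsilon\log k}\Lambda}\Big\},\ \ \theta=\frac{4\varepsilon}\tau.$$
Both satisfy $\theta^2/2+\tau\theta\ge4\varepsilon$. Set $n=\lfloor\Lambda/(2\theta)\rfloor$. Then $\tau n\le\frac18\log k$, and
$$\frac\Lambda{2\theta}=\max\Big\{\frac\Lambda{6\sqrt\varepsilon},\ \min\Big\{\frac\Lambda{16\varepsilon},\ \frac18\sqrt{\frac{\Lambda\log k}\varepsilon}\Big\}\Big\}\ge T.$$
It thus suffices to consider rounds $t\le n$. Define
$$N=\big\lceil2\varepsilon^{-2}\log(10(n+1)^2)\big\rceil,\qquad G=\frac{1+\tau}{1-\tau},\qquad M_j=NG^{n-j},\qquad N_j=\lceil M_j\rceil.$$
Since $N\ge1/\varepsilon$, we have $M_j\le N_j\le(1+\varepsilon)M_j$.

To count agents, put $X=(1+\Lambda)/\varepsilon\ge16$. Then $n+1\le X$, $N\le X^3$ and $G^n\le e^{3\tau n}\le k^{3/8}$. The layers use at most $2X^4k^{3/8}\le k$ agents.

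*Step 2: The matrix.* Let $p=\alpha(1+\tau)/2$ and $r=\alpha(1-\tau)/2=p/G$. For $1\le j\le n$, join every agent of $V_{j-1}$ to every agent of $V_j$, in both directions, with weight
$$\gamma_j=\frac p{(1+\varepsilon)M_{j-1}}.$$
Give every ordered pair in $V_n$, including equal pairs, weight $r/N_n$.

In (9), use $p_j=\gamma_jN_{j-1}$, use $r_j=\gamma_{j+1}N_{j+1}$ for $j<n$, and set $r_n=r$. Then
$$\frac p{1+\varepsilon}\le p_j\le p,\qquad\frac r{1+\varepsilon}\le r_j\le r.$$
Every row sum is at most $p+r=\alpha$. Increase the diagonal, including that of unused agents, until every row sum equals $\alpha$. The resulting $\Gamma$ is symmetric and independent of the signs. The score $S_j$ is $1/N_j$-Lipschitz in each coordinate of $V_j$, so (9) satisfies (1).

*Step 3: The equilibrium.* Let $w_i^\star=\sigma_im_j$ on $V_j$, and let $w_i^\star=0$ elsewhere. Then $S_j(w^\star)=(1-\varepsilon)m_j$ for $j\le n$. For $1\le j\le n$,
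$$\begin{aligned}p_jS_{j-1}(w^\star)+r_jS_{j+1}(w^\star)&\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}(\cosh\theta+\tau\sinh\theta)\,m_j\\&\ge(1-\varepsilon)^3(1+4\varepsilon)\,m_j\ \ge\ m_j.\end{aligned}$$
The last step uses $\varepsilon\le\frac1{10}$. Hence $B(w^\star)=w^\star$ and $\|w^\star\|_\infty=1$.

*Step 4: One layer per round.* Draw the signs independently and uniformly. Run the learner against a modified oracle which, in round $t\le n$, evaluates (9) with $S_j$ replaced by zero for every $j\ge t$. That answer vanishes on layers beyond $t$ and depends only on the signs in layers $0,\dots,t$. Consequently, $w_t$ is independent of the signs in layers $t,\dots,n$.

For $t\le j\le n$, Hoeffding's inequality gives
$$\Pr[S_j(w_t)>0]\le e^{-N_j\varepsilon^2/2}\le\frac1{10(n+1)^2}.$$
With probability at least $9/10$, all these scores vanish. On that event the modified answers equal the true answers. By induction, the true run with the same internal randomness then makes the same deployments $w_0,\dots,w_n$.

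On this event, $S_n(w_t)=0$ for every $t\le n$. Some $i\in V_n$ therefore has $\sigma_iw_{t,i}\le\varepsilon m_n$, which gives
$$\|w_t-w^\star\|_\infty\ge(1-\varepsilon)e^{-\theta n}\ge\tfrac9{10}\sqrt\delta>\delta.$$
Averaging over the signs yields a fixed system with the required probability.

*Step 5: Directed networks.* Take $\theta=3\varepsilon$ and $n=\lfloor\Lambda/(6\varepsilon)\rfloor$. Let every layer have size $N$, defined as above, so that at most $X^4\le k$ agents are used. Set $\Gamma_{ii'}=\alpha/N$ when $i'$ lies in the layer cyclically preceding that of $i$. Give unused agents diagonal entry $\alpha$. All row and column sums equal $\alpha$.

Use (9) with $p_j=\alpha$ and $r_j=0$. Since $(1-\varepsilon)^2e^{3\varepsilon}\ge1$, the profile in Step 3 is again the equilibrium. Step 4 applies unchanged. ∎

## Appendix B: Proof of Theorem 9

*Step 1: The system.* Consider the square
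$$\Omega=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|\le\alpha\}.$$
Divide each side into $2n^2$ equal segments, obtaining $8n^2$ boundary points. To each point $\zeta$ assign two agents, and identify their joint action with a complex number $v$. Their best response is $1+\zeta(v-1)$, so their equilibrium is $v=1$.

For $\zeta=a+ib$, the Jacobian of this block and its reflexivity matrix are
$$\begin{pmatrix}a&-b\\b&a\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}|a|&|b|\\|b|&|a|\end{pmatrix}.$$
The latter is symmetric with row sums $\alpha$.

*Step 2: Reduction to polynomials.* By induction, the error of a span method in block $\zeta$ at round $t$ is $-f(\zeta)$. Here $f$ is a polynomial common to all blocks, with degree at most $t$ and $f(1)=1$.

Markov's inequality states that a polynomial $g$ of degree at most $t$ satisfies $\max_{[0,1]}|g'|\le2t^2\max_{[0,1]}|g|$. It extends to complex coefficients by rotating and taking real parts. Apply it along a side on which $|f|$ attains its boundary maximum. Each point of that side is within a fraction $1/(4n^2)$ of its length from a grid point. Thus some grid point has $|f(\zeta)|\ge\frac12\max_{\partial\Omega}|f|$, and
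$$\|w_t-w^\star\|_\infty\ge\frac1{2\sqrt2}\max_{\partial\Omega}|f|.\tag{10}$$

*Step 3: Growth near a corner.* By the exterior Schwarz–Christoffel formula (Driscoll and Trefethen, 2002), there is a conformal map $\psi$ from $\{|\xi|>1\}$ onto $\mathbb C\setminus\Omega$, continuous up to the boundary, with
$$\psi(1)=\alpha,\qquad\psi'(\xi)=C(1-\xi^{-4})^{1/2}.$$
Here $C$ is the logarithmic capacity of $\Omega$. It is at least the radius $\alpha/\sqrt2$ of the inscribed disk.

For $0\le s\le1$, concavity gives $1-(1+s)^{-4}\ge\frac{15}{16}s$. Integrating and using $\alpha\ge\frac9{10}$,
$$\psi(1+s)\ge\alpha+\frac\alpha{\sqrt2}\sqrt{\frac{15}{16}}\cdot\frac23\,s^{3/2}\ge\alpha+\frac25\,s^{3/2}.$$
At $s=2\varepsilon^{2/3}$, the right side exceeds $1$. Hence $\psi(\xi_0)=1$ for some $\xi_0\in(1,\,1+2\varepsilon^{2/3})$.

The function $f(\psi(\xi))/\xi^t$ is holomorphic outside the unit disk and bounded at infinity. The maximum principle gives
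$$1=|f(1)|\le\xi_0^{\,t}\max_{\partial\Omega}|f|\le e^{2\varepsilon^{2/3}t}\max_{\partial\Omega}|f|.$$
Combining this with (10) proves the theorem. ∎
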